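# The Rates at Which Constraints Vanish Along Projective SUMT Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick's continuous Projective SUMT method is applied to a convex program with a linear objective, infinitely differentiable concave constraints, a strictly feasible point, a compact solution set, and a positive definite barrier Hessian. No nondegeneracy is assumed. It is shown that each constraint value either has the exact order $t^{-1/k}$, where $k$ is one or an even integer, or eventually exceeds every negative power of $t$ (written $k=\infty$). The orders do not depend on the starting point. The lists of orders which can occur are determined completely, both for smooth constraints and for polynomials of given degree. Under a Hölder growth condition, which analytic constraints always satisfy, $t$ times the error in the objective converges to the sum of the reciprocals of the orders. An example shows that the growth condition cannot be omitted from this last statement.

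## 1. Derivation of the Rate Problem

Consider the problem

$$\text{minimize } f(x)=c^Tx \quad\text{over}\quad R=\{x\in E^n \mid g_i(x)\ge 0,\ i=1,\dots,m\},$$

where $c\ne0$ and the $g_i$ are concave. Let $R^0$ be the set where every $g_i$ is positive, and put $\phi=-\sum_i\ln g_i$ and $V=\nabla^2\phi$. The continuous Projective SUMT method [McCormick 1986, 1989] follows the solution of

$$dx/dt=-V(x)^{-1}c,\qquad x(t_0)=x_0, \tag{1.1}$$

from any $x_0\in R^0$ and $t_0\ge 0$. Along it $d\nabla\phi/dt=-c$. Thus, with $b=\nabla\phi(x_0)+t_0c$,

$$\sum_{i=1}^m \frac{\nabla g_i(x(t))}{g_i(x(t))}=tc-b. \tag{1.2}$$

The case $b=0$ is the classical logarithmic barrier trajectory with parameter $1/t$. Write $g_i(t)$ and $f(t)$ for the values at $x(t)$.

McCormick's convergence argument ranks the vanishing constraints by speed, and separates those with $t\,g_i(t)^2\to0$ from the rest. It does not ask which speeds are possible. That question is answered here.

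### Example

Minimize $x$ subject to

$$g_1=x-y^2\ge0,\qquad g_2=y-z^4\ge0,\qquad g_3=z\ge0 .$$

Equation (1.2) with $b=0$ is solved by

$$x=13/(8t),\qquad y=5(40t)^{-1/2},\qquad z=(40t)^{-1/8},$$

and then

$$g_1=t^{-1},\qquad g_2=4(40t)^{-1/2},\qquad g_3=(40t)^{-1/8}.$$

The exponents are the reciprocals of $1$, $2$ and $8$. Their sum is $13/8$, the coefficient of $1/t$ in the objective.

Section 2 shows that, for infinitely differentiable constraints and under McCormick's first four assumptions, a positive exponent is always the reciprocal of one or of an even integer. Rates such as $t^{-2/3}$, $t^{-1/3}$ or $t^{-1/2}\ln t$ never occur. Section 3 shows that the formula for the objective is also general, provided a growth condition holds.

## 2. The Possible Rates

The following are assumed.

**Assumption 1.** $R^0$ is not empty.

**Assumption 2.** The $g_i$ are concave and infinitely differentiable on $E^n$.

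**Assumption 3.** The optimal value $v^*$ is attained, and the solution set is compact.

**Assumption 4.** $V$ is positive definite on $R^0$.

Apart from the amount of differentiability, these are Assumptions 1–4 of [McCormick 1986]. Linear independence of the binding gradients is not required. Neither is convergence of $x(t)$.

For $\varepsilon\ge0$ let

$$S_\varepsilon=\{x\in R\mid f(x)\le v^*+\varepsilon\},\qquad \omega_i(\varepsilon)=\max_{x\in S_\varepsilon}g_i(x).$$

By convexity and Assumption 3, every $S_\varepsilon$ is compact. The letter $C$ denotes positive constants which do not depend on $t$ or $\varepsilon$. The notation $\alpha\asymp\beta$ means $C^{-1}\beta\le\alpha\le C\beta$.

The first lemma replaces the trajectory by the sets $S_\varepsilon$.

**Lemma 1.** The solution of (1.1) exists for all $t\ge t_0$ and is bounded. For large $t$,

$$f(t)-v^*\le C/t,\qquad g_i(t)\asymp\omega_i(1/t).$$

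*Proof:* Since $df/dt=-c^TV^{-1}c<0$, the trajectory stays in the compact set $S_\rho$, where $\rho=1+f(x_0)-v^*$. For $z\in S_\rho$, concavity and (1.2) give

$$\sum_i\frac{g_i(z)}{g_i(t)}\le m+(tc-b)^T(z-x(t))\le C+t\,[f(z)-f(t)]. \tag{2.1}$$

Taking $z=x_0$ shows that the $g_i(t)$ are bounded away from zero on bounded time intervals, so the solution continues for all time. Taking $z\in S_0$ gives $f(t)-v^*\le C/t$. Taking $z\in S_{1/t}$ gives $\omega_i(1/t)\le Cg_i(t)$.

Finally, let $C\ge1$. Contracting $S_{C\varepsilon}$ toward a solution by the factor $1/C$ shows that $\omega_i(C\varepsilon)\le C\omega_i(\varepsilon)$. Hence $g_i(t)\le\omega_i(C/t)\le C\omega_i(1/t)$. ∎

Assumption 4 plays no part in the study of the $\omega_i$ which follows.

One consequence of Taylor's theorem is used twice. Give the coordinates positive weights, and let $D_s$ multiply each coordinate by $s$ raised to its weight. The weight of a monomial is the sum of the weights of its factors.

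> (T) If $h$ is smooth and $h(D_sx)=O(s^\gamma)$ as $s\downarrow0$ for each fixed $x$, then the Taylor series of $h$ at $0$ has no monomial of weight less than $\gamma$.

Otherwise the monomials of least weight would form a nonzero polynomial, and would dominate at any $x$ where that polynomial does not vanish.

Now let $h$ be convex and infinitely differentiable, with $h(0)=0$ and $\nabla h(0)=0$. Let $\operatorname{ord}(v)$ be the order of vanishing of $s\mapsto h(sv)$ at $s=0$. Because $h\ge0$, this is a positive even integer or $\infty$.

The next lemma is a form of the normal form of [Schulz 1991]. Directions of infinite order have to be allowed here, so a full proof is given.

**Lemma 2.** For $q\ge1$ the set $F_q=\{v\mid \operatorname{ord}(v)>q\}$ is a subspace. On every bounded set,

$$\operatorname{dist}(x,F_q)\le C\,h(x)^{1/q}.$$

*Proof:* The first claim follows from

$$0\le h(s(v+w))\le\tfrac12h(2sv)+\tfrac12h(2sw).$$

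The $F_q$ are nested, so there is a basis such that each $F_q$ is spanned by the basis vectors it contains. Write $x=(u,y)$ in this basis. The coordinates $u_j$ belong to the basis vectors of finite orders $p_j$, and $y$ belongs to those of infinite order. Put $\sigma(u)=\sum_j|u_j|^{p_j}$.

Give $u_j$ the weight $1/p_j$, and give each coordinate of $y$ the weight $1/N$. By convexity, $h(D_sx)$ is at most an average of values of $h$ on the coordinate axes, each of which is $O(s)$. Apply (T) and let $N\to\infty$. It follows that every monomial $u^\alpha y^\beta$ in the Taylor series of $h$ satisfies $\sum_j\alpha_j/p_j\ge1$. A monomial $u^\alpha$ of weight $\gamma$ is bounded by $\sigma(u)^\gamma$. Therefore, as $u\to0$,

$$h(u,0)=P(u)+o(\sigma(u)),\qquad \nabla_yh(u,0)=O(\sigma(u)), \tag{2.2}$$

where $P$ collects the monomials in $u$ of weight one.

The polynomial $P(u)=\lim_{s\downarrow 0} h(D_su,0)/s$ is convex and nonnegative. Its zero set is convex. With any point it contains the segment joining that point to $0$, and hence the whole line. So the zero set is a subspace. Being invariant under $D_s$, it is spanned by eigenvectors of $D_s$.

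Suppose it contained a nonzero eigenvector $u$, involving only coordinates with $p_j=p$. Then (2.2) would give $h(su,0)=o(s^p)$, so $(u,0)\in F_p$. This contradicts the choice of basis. Thus $P$ is positive away from $0$, and by homogeneity $P\ge C^{-1}\sigma$.

Convexity and (2.2) now give, near the origin,

$$h(u,y)\ge h(u,0)+\nabla_yh(u,0)^Ty\ge C^{-1}\sigma(u).$$

Hence $|u_j|\le Ch(x)^{1/q}$ whenever $p_j\le q$, which is the claim near the origin. It extends to bounded sets because $h(\tau x)\le h(x)$ for $0<\tau\le1$. ∎

### Construction of the orders

Fix any solution and take it as the origin, so that $v^*=0$. Let $A=\{i\mid g_i(0)=0\}$. For $i\in A$ write

$$g_i(x)=a_i^Tx-h_i(x),\qquad a_i=\nabla g_i(0).$$

Let $\operatorname{ord}_i$ be the order function of the convex function $h_i$. For $x\in R$ and $i\in A$,

$$0\le g_i(x)\le a_i^Tx,\qquad 0\le h_i(x)\le a_i^Tx. \tag{2.3}$$

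Start with $L_0=E^n$ and $I_0=\emptyset$. Stage $k=1,2,\dots$ has three steps.

1. Put $M_1=\{v\mid c^Tv=0\}$. For $k\ge2$ put
$$M_k=\{v\in L_{k-1}\mid k_i\operatorname{ord}_i(v)>k\ \text{ for all } i\in I_{k-1}\}.$$
This is a subspace by Lemma 2.

2. Form the polyhedral cone
$$T_k=\{v\in M_k\mid a_i^Tv\ge0\ \text{ for all } i\in A\setminus I_{k-1}\}.$$
Let $J_k$ be the set of $i\in A\setminus I_{k-1}$ such that $a_i^Tv=0$ throughout $T_k$.

3. Set $k_i=k$ for $i\in J_k$, and put
$$I_k=I_{k-1}\cup J_k,\qquad L_k=\{v\in M_k\mid a_i^Tv=0\ \text{ for all } i\in J_k\}.$$

The $L_k$ decrease and the $I_k$ increase. There is therefore a $K\ge1$ such that $L_k=L$ and $I_k=I$ for all $k\ge K$. Set $k_i=\infty$ for $i\notin I$. The number $k_i$ will be called the *order* of the $i$th constraint.

**Lemma 3.**

(a) If $v\in L_k$ and $i\in I_k$, then $a_i^Tv=0$ and $k_i\operatorname{ord}_i(v)>k$.

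(b) For each $k\ge0$ there is $v_k\in L_k$ with $a_i^Tv_k>0$ for all $i\in A\setminus I_k$.

(c) For each $k\ge1$ there are $\lambda_i>0$, $i\in J_k$, such that $\sum_{i\in J_k}\lambda_ia_i$ is orthogonal to $M_k$.

(d) $J_1\ne\emptyset$. If $k\ge2$ and $J_k\neq\emptyset$, then $\dim L_k<\dim L_{k-1}$, and $k=k_i\operatorname{ord}_i(v)$ for some $i\in I_{k-1}$ and some $v$.

*Proof:* Part (a) follows from the definitions. For $i\in J_k$ use $\operatorname{ord}_i\ge2$.

In (b), any point of $R^0$ serves as $v_0$, by (2.3). For $k\ge1$, choose for each $i\in A\setminus I_k$ a vector of $T_k$ on which $a_i$ is positive, and add these vectors. The sum lies in $T_k\subset L_k$.

For (c), let $i\in J_k$. By Farkas' lemma there are $\mu_j\ge0$ such that

$$a_i+\sum_{j\in A\setminus I_{k-1}}\mu_ja_j$$

is orthogonal to $M_k$. Multiplying by $v_k$ shows that $\mu_j=0$ for $j\notin J_k$. Now add these relations over $i\in J_k$.

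For (d), suppose $J_1$ were empty. Then $sv_1$ would be a solution lying in $R^0$ for small $s>0$, which is impossible because $c\ne0$.

Now let $k\ge2$. If $M_k=L_{k-1}$, then $v_{k-1}\in T_k$ and $J_k$ is empty. So if $J_k\ne\emptyset$, then $M_k$ is a proper subspace of $L_{k-1}$. Some $v\in L_{k-1}$ and $i\in I_{k-1}$ then satisfy $k_i\operatorname{ord}_i(v)\le k$. By (a) this integer exceeds $k-1$, so it equals $k$. ∎

The next two lemmas bound $S_\varepsilon$ from outside and from inside.

**Lemma 4.** For $0<\varepsilon\le1$, $x\in S_\varepsilon$ and $1\le k\le K$,

$$\operatorname{dist}(x,L_k)\le C\varepsilon^{1/k},\qquad a_i^Tx\le C\varepsilon^{1/k}\quad(i\in J_k).$$

In particular $S_0\subset L$, and $\omega_i(\varepsilon)\le C\varepsilon^{1/k_i}$ for $i\in I$.

*Proof:* Use induction on $k$. Recall that the distance to an intersection of finitely many subspaces is at most a constant times the sum of the distances to them. The first step is to show

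$$\operatorname{dist}(x,M_k)\le C\varepsilon^{1/k}. \tag{2.4}$$

For $k=1$ this holds because $0\le c^Tx\le\varepsilon$.

For $k\ge2$, $M_k$ is the intersection of $L_{k-1}$ with the subspaces $F_{k/k_i}$ of the functions $h_i$, $i\in I_{k-1}$. The distance to $L_{k-1}$ is at most $C\varepsilon^{1/(k-1)}$. By the induction hypothesis and (2.3), $h_i(x)\le C\varepsilon^{1/k_i}$. Lemma 2 then bounds the distance to each of the other subspaces by $C\varepsilon^{1/k}$. This proves (2.4).

By (2.4) and Lemma 3(c),

$$\sum_{i\in J_k}\lambda_ia_i^Tx\le C\varepsilon^{1/k}.$$

Every term is nonnegative by (2.3), so each obeys the same bound. Together with (2.4), this bounds the distance to $L_k$. ∎

**Lemma 5.** Let $N\ge K$, and let $v_0,\dots,v_N$ be any vectors as in Lemma 3(b). There is $\delta>0$ such that, for $0<\varepsilon\le1$, the point

$$z(\varepsilon)=\delta\sum_{j=1}^{N+1}\varepsilon^{1/j}v_{j-1}$$

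lies in $S_\varepsilon$ and satisfies $g_i(z(\varepsilon))\ge C^{-1}\varepsilon^{1/\min(k_i,N+1)}$ for every $i$.

*Proof:* Let $i\in A$ and $k=\min(k_i,N+1)$. Suppose $1\le j\le N+1$ and $v\in L_{j-1}$. Then

$$\operatorname{ord}_i(v)\ge\max(2,j/k).$$

This is trivial if $j\le k$. If $j>k$, then $k=k_i$ and $i\in I_{j-1}$, and Lemma 3(a) gives $k\operatorname{ord}_i(v)\ge j$. Consequently, for $s$ in a bounded interval,

$$h_i(s\varepsilon^{1/j}v)\le Cs^2\varepsilon^{1/k}. \tag{2.5}$$

By convexity $h_i(z(\varepsilon))\le C\delta^2\varepsilon^{1/k}$, with $C$ independent of $\delta\le1$.

The number $a_i^Tv_{j-1}$ is positive for $j\le k$ and zero for $j>k$. Hence

$$g_i(z(\varepsilon))\ge\big(\delta\,a_i^Tv_{k-1}-C\delta^2\big)\,\varepsilon^{1/k}.$$

Choose $\delta$ so small that the coefficient is positive for all $i\in A$, that $g_i(z(\varepsilon))\ge g_i(0)/2$ for $i\notin A$, and that $\delta c^Tv_0\le1$. Since $c^Tv_j=0$ for $j\ge1$, it follows that $f(z(\varepsilon))\le\varepsilon$. ∎

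**Theorem 1.** Under Assumptions 1–4, each order $k_i$ is $1$, an even integer, or $\infty$. The orders depend only on the problem. For every starting point the following hold as $t\to\infty$.

(a) If $k_i<\infty$, then $g_i(t)\asymp t^{-1/k_i}$.

(b) If $k_i=\infty$, then $t^\alpha g_i(t)\to\infty$ for every $\alpha>0$.

(c) With the convention $1/\infty=0$,

$$\frac1{\ln t}\int_{t_0}^t[f(\tau)-v^*]\,d\tau\ \longrightarrow\ \sum_{i=1}^m\frac1{k_i}.$$

*Proof:* The possible values of $k_i$ follow from Lemma 3(d). Parts (a) and (b) follow from Lemmas 1, 4 and 5, since $N$ is arbitrary. They give

$$1/k_i=-\lim_{t\to\infty}\frac{\ln g_i(t)}{\ln t}.$$

So the orders do not depend on which solution was used as the origin. By construction they do not depend on $x_0$.

For (c), equation (1.2) gives $d\phi/dt=b^Tdx/dt-t\,df/dt$. Integrate by parts, and use the boundedness of $x(t)$ and of $t[f(t)-v^*]$:

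$$\int_{t_0}^t[f(\tau)-v^*]\,d\tau=\phi(x(t))+O(1).$$

Now apply (a) and (b). ∎

The next theorem shows that Lemma 3(d) contains all the restrictions on a list of orders.

**Theorem 2.** Consider problems satisfying Assumptions 1–4, in any number of variables, and lists $(k_1,\dots,k_m)$ whose entries are positive integers or $\infty$.

(a) A list occurs as the list of orders if and only if some entry is $1$ and every finite entry greater than $1$ is even.

(b) Let $d\ge2$. A list occurs for polynomial constraints of degree at most $d$ if and only if some entry is $1$ and every finite entry greater than $1$ is $p$ times another entry, for an even $p\le d$.

(c) In $n$ variables there are at most $n$ distinct finite orders. For polynomials of degree at most $d$, where $d\ge 2$, each finite order is at most $d^{\min(m,n)-1}$.

*Proof:* Necessity in (a) and (b) is Lemma 3(d), since a finite value of $\operatorname{ord}_i$ is at most the degree of $g_i$.

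The first claim of (c) follows from the same lemma and $\dim L_1\le n-1$. For the second, trace an order back to $1$ by (b). The chain has at most $\min(m,n)$ members.

A list as in (a) satisfies the condition in (b) for large $d$. It therefore remains to realize a list as in (b). For each $l$ with $1<k_l<\infty$, choose an index $\pi(l)$ and an even $p_l\le d$ with $k_l=p_lk_{\pi(l)}$. In $E^m$, minimize $\sum_{k_i=1}x_i$ with

$$g_i=x_i-\sum_{l:\ \pi(l)=i}x_l^{p_l}\quad(k_i<\infty),\qquad g_i=1-x_i^2\quad(k_i=\infty).$$

The constraints of the first kind have a unit triangular Jacobian in their own variables. The barrier terms of the second kind have positive second derivatives. So Assumption 4 holds.

Here $v^*=0$. Induction along $\pi$ gives $0\le x_i\le\varepsilon^{1/k_i}$ on $S_\varepsilon$ for finite $k_i$, and Assumption 3 follows.

Take $x_i=\delta\varepsilon^{1/k_i}$ for finite $k_i$ and $x_i=0$ otherwise, with $\delta=1/(2m)$. This point lies in $S_\varepsilon\cap R^0$ and has $g_i\ge(\delta/2)\varepsilon^{1/k_i}$ for all $i$. So Assumption 1 holds, and the orders are the prescribed ones. ∎

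For quadratic constraints, for instance, the distinct finite orders are $1,2,4,\dots,2^r$ for some $r$, with none skipped.

The theorem also limits what can be modeled with smooth constraints, however many auxiliary variables are introduced.

**Corollary 1.** Let $p>1$. Suppose the plane set $\{(x,y)\mid |y|^p\le x\le1\}$ is a coordinate projection of a compact set defined by finitely many infinitely differentiable concave inequalities having a strictly feasible point. Then $p$ is an even integer.

*Proof:* Add the constraint $y\ge0$ and minimize $x$. Assumptions 1–3 hold, and the added constraint has $\omega(\varepsilon)=\varepsilon^{1/p}$ for $\varepsilon\le1$. By Lemmas 4 and 5, $p$ is its order. Apply Lemma 3(d). ∎

### The amount of differentiability

No finite amount of differentiability suffices for Theorem 1. Minimizing $x$ subject to $x-|y|^p\ge0$ and $y\ge0$ gives the rate $t^{-1/p}$ for every real $p\ge2$.

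The first gap, however, is present for twice continuously differentiable constraints. Lemma 1, stage 1 of the construction, and the case $k=1$ of Lemma 4 need no more than this. The proof of Lemma 5 for the curve $\delta(\varepsilon v_0+\varepsilon^{1/2}v_1)$ uses only $h_i(x)\le C\|x\|^2$. So under McCormick's original Assumptions 1–4, either $g_i(t)\asymp1/t$ or $g_i(t)\ge C^{-1}t^{-1/2}$. His fast constraints are exactly those in $J_1$.

## 3. The Objective Function and the Leading Coefficients

Theorem 1(c) describes the objective only on average. A true limit is obtained under one more assumption.

**Assumption G.** There is $\theta>0$ such that $\operatorname{dist}(x,S_0)\le C[f(x)-v^*]^\theta$ on $S_1$.

This holds whenever the $g_i$ are real analytic. The reason is Łojasiewicz's inequality [Bierstone and Milman 1988, Theorem 6.4]. It states that if $\alpha$ and $\beta$ are continuous subanalytic functions on a compact set, and $\beta$ vanishes wherever $\alpha$ does, then $|\beta|\le C|\alpha|^\theta$ for some $\theta>0$.

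**Theorem 3.** Under Assumptions 1–4 and G, the following hold for every starting point.

(a) The constraints with $k_i=\infty$ stay bounded away from zero.

(b) $\displaystyle \lim_{t\to\infty}t\,[f(t)-v^*]=\sum_{i=1}^m\frac1{k_i}.$

(c) Suppose also that the solution is unique, or that the $g_i$ are real analytic on $E^n$. Then for each finite $k_i$, the product $t^{1/k_i}g_i(t)$ converges to a positive number which is the same for all starting points.

*Proof:* Let $k_i=\infty$. If $g_i$ vanished on all of $S_0$, Assumption G would give $\omega_i(\varepsilon)\le C\varepsilon^\theta$, contrary to Lemma 5. So $\omega_i(0)>0$, and (a) follows from Lemma 1.

For (b), take any sequence of times tending to infinity. Pass to a subsequence along which $x(t)$ converges. The limit is a solution; use it as the origin in the construction of Section 2. By (a), $A=I$.

*The solution set is a neighborhood of $0$ in $L$.* Choose $N\ge K$ with $1/(N+1)<\theta$. Since $A\setminus I$ is empty, any $v\in L$ may serve as $v_N$ in Lemma 5. The point

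$$z(\varepsilon)=\delta\varepsilon^{1/(N+1)}v+O(\varepsilon^{1/N})$$

is within $C\varepsilon^\theta$ of $S_0$. So $v$ is in the closure of the convex cone generated by $S_0$. This cone lies in $L$ by Lemma 4 and is dense in $L$, so it equals $L$. The claim follows. By (2.3) and Lemma 3(a),

$$g_i(y)=h_i(y)=0\qquad\text{for } i\in I \text{ and small } y\in L. \tag{3.1}$$

*Rescaling.* Choose vectors $e_1,\dots,e_r$, linearly independent modulo $L$, and integers $1\le\kappa_j\le K$, so that each $L_k$ is spanned by $L$ and the $e_j$ with $\kappa_j>k$. For $\eta\in E^r$ put

$$D_\varepsilon\eta=\sum_j\varepsilon^{1/\kappa_j}\eta_je_j .$$

Write $x(t)=D_{1/t}\eta(t)+y(t)$ with $y(t)\in L$. By Lemmas 1 and 4, $\eta(t)$ is bounded. Along a further subsequence, $\eta(t)\to\bar\eta$ and $y(t)\to0$.

Fix $i\in I$, a vector $\eta$, and a small $y\in L$. Lemma 3(a) gives

$$a_i^T(D_\varepsilon\eta+y)=O(\varepsilon^{1/k_i}).$$

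Since $e_j\in L_{\kappa_j-1}$, convexity, (2.5) and (3.1) give

$$0\le h_i(D_\varepsilon\eta+y)\le\tfrac12h_i(2D_\varepsilon\eta)+\tfrac12h_i(2y)=O(\varepsilon^{1/k_i}).$$

Give $\eta_j$ the weight $1/\kappa_j$. By (T), for each small $y\in L$, the Taylor series of $\eta\mapsto g_i(D_1\eta+y)$ has no monomial of weight below $1/k_i$.

Let $G_i(\eta)$ be its part of weight exactly $1/k_i$ at $y=0$. The Taylor coefficients are continuous in $y$, and the remainders are uniform. Therefore

$$\varepsilon^{-1/k_i}g_i(D_\varepsilon\eta+y)\to G_i(\eta)\qquad(\varepsilon\downarrow0,\ y\to0),$$

uniformly on bounded sets of $\eta$, together with the gradients in $\eta$. The polynomial $G_i$ is concave. Along the subsequence,

$$t^{1/k_i}g_i(t)\to G_i(\bar\eta), \tag{3.2}$$

and this limit is positive by Theorem 1(a).

*The limiting equation.* Put $\tilde c_j=c^Te_j$. Since $c$ is orthogonal to $L_1$, $\tilde c_j=0$ unless $\kappa_j=1$. Hence $tD_{1/t}^Tc=\tilde c$ and $tf(t)=\tilde c^T\eta(t)$.

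Multiply (1.2) by $D_{1/t}^T$ and pass to the limit. The term with $b$ disappears. By (a), so do the terms with $i\notin I$. What remains is

$$\tilde c=\sum_{i\in I}\frac{\nabla G_i(\bar\eta)}{G_i(\bar\eta)}. \tag{3.3}$$

Take the inner product with the vector $(\bar\eta_j/\kappa_j)_j$, and use Euler's identity

$$\sum_j\frac{\eta_j}{\kappa_j}\frac{\partial G_i}{\partial\eta_j}=\frac{G_i}{k_i}.$$

The result is $\tilde c^T\bar\eta=\sum_{i\in I}1/k_i$. Every sequence of times thus has a subsequence along which (b) holds, and this proves (b).

*The coefficients.* Under either hypothesis of (c), the same $e_j$ and $G_i$ serve for every cluster point of every trajectory. This is clear if the solution is unique.

In the analytic case, (3.1) shows that $g_i$ vanishes on all of $L$ for $i\in I$. A concave function on $E^n$ which is constant on a line is invariant under translation along that line. So these $g_i$ are invariant under translation by $L$. Any other cluster point lies in $S_0\subset L$ and has the same active set $I$. It therefore yields the same $a_i$, $h_i$ and $G_i$.

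By (3.3), $\bar\eta$ minimizes the convex function

$$\tilde c^T\eta-\sum_{i\in I}\ln G_i(\eta),$$

which does not involve the starting point. All its minimizers give the same values of the $G_i$. Otherwise the strict concavity of the logarithm would make the midpoint of two minimizers better than both. Now (3.2) proves (c). ∎

### Example

Assumption G cannot be dropped from Theorem 3(b), even when the solution is unique.

Let $\psi\ge0$ be a nonzero smooth function supported in $[1,2]$, and let $y_\nu=1/\nu!$. Define $h$ by $h(0)=h'(0)=0$ and

$$h''(y)=\sum_{\nu\ge2}e^{-1/y_\nu}\psi(y/y_\nu).$$

Then $h$ is convex, infinitely differentiable, positive for $y>0$, and vanishes to infinite order at $0$.

Minimize $x$ subject to $x-h(y)\ge0$ and $y\ge0$. Assumptions 1–4 hold and the orders are $1$ and $\infty$, so the sum in Theorem 3(b) is $1$. For $b=0$, equation (1.2) reads $x-h(y)=1/t$ and $t\,y\,h'(y)=1$. Hence

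$$tf(t)=1+\frac{h(y)}{y\,h'(y)}.$$

As $t$ increases, $y$ decreases continuously to $0$. The function $h$ is affine on $[2y_{\nu+1},y_\nu]$, so at $y=y_\nu$ the fraction is at least $1-2/(\nu+1)$. By convexity it never exceeds $1$. Thus $\limsup tf(t)=2$.

### Linear equality constraints

McCormick treats linear equalities by applying (1.1) in coordinates on the affine set they define. Theorems 1 and 3 apply in those coordinates, provided their assumptions hold there and $f$ is not constant on that set.

## 4. Discussion

Exact rates have been known mainly in cases where the only finite orders are $1$ and $2$. The nondegenerate case is in [Fiacco and McCormick 1968]. Square-root behavior without strict complementarity, under second-order sufficiency, is studied in [Jittorntrum and Osborne 1978] and [Wright and Orban 2002]. It appears for monotone linear complementarity problems in [Stoer and Wechs 1999]. It appears for a special class of semidefinite and convex quadratically constrained programs in [da Cruz Neto, Ferreira and Monteiro 2005].

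For general semidefinite programs, [Basu and Mohammad-Nezhad 2023] show that the central path is analytic in some root of the parameter, and bound the index of that root. Limits of SUMT trajectories, as opposed to rates, are characterized for weakly analytic problems in [McCormick and Witzgall 1997]. For smooth data, [Gilbert, Gonzaga and Karas 2005] show that central paths can oscillate badly. Against that background it is notable that the constraint values obey so rigid a law.

The other closely related work concerns error bounds. Exponents which are powers of $1/2$ occur for convex quadratic systems in [Wang and Pang 1994]. For convex polynomial systems of degree $d$, [Borwein, Li and Yao 2014] asked whether the exponent $d^{-n}$ is always valid, and this was confirmed in [arXiv:2612.36997]. That result already bounds the finite orders of a polynomial problem by $d^n$, so the numerical bound in Theorem 2(c) is only a small refinement.

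To the author's knowledge, the following are new: the two-sided rate for each constraint of an arbitrary smooth problem satisfying Assumptions 1–4, the classification in Theorem 2(a) and (b), and the general formula $\sum 1/k_i$. Theorem 1 uses no Łojasiewicz inequality, and none need hold in its setting.

Several ideas in the proofs are borrowed:

- The first integral (1.2) is standard; see [Alvarez, Bolte and Brahic 2004].
- Lemma 1 is a nonlinear version of the comparison with the max central path in [Allamigeon et al. 2022].
- The weighted Taylor expansion in Lemma 2 is that of [Schulz 1991].
- The staged construction is a form of facial reduction [Borwein and Wolkowicz 1981]. It differs in releasing the directions of a curved constraint one vanishing order at a time, which makes the upper and lower estimates agree.

The theorems concern the constraint values and the objective. The distance to the solution follows no such law. Minimize $x$ subject to $x-y^4\ge0$ and $1-y^2\ge0$. Equation (1.2) gives

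$$4(t-b_1)y^3+\frac{2y}{1-y^2}=b_2 .$$

So $|y(t)|\asymp t^{-1/3}$ from any start with $y\ne0$, while $y(t)=0$ from the other starts.

The results bear on McCormick's proposal to invert $V$ by separating out the small constraints. There may be as many as $n$ scales of smallness. In the example of Section 1, the third constraint is binding at the solution and yet has a value of about $0.06$ at $t=10^8$. For analytic problems, Theorem 3(c) shows how to recognize such a constraint: the ratio $g_i(2t)/g_i(t)$ tends to $2^{-1/k_i}$. How large $t$ must be before these limits become visible is not addressed here.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. "Interior Point Methods Are Not Worse than Simplex." *Proceedings of FOCS*, 2022.

[2] F. Alvarez, J. Bolte, and O. Brahic. "Hessian Riemannian Gradient Flows in Convex Programming." *SIAM J. Control Optim.* 43 (2004): 477–501.

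[3] S. Basu and A. Mohammad-Nezhad. "On the Complexity of Analyticity in Semi-Definite Optimization." arXiv:2301.06257, 2023.

[4] E. Bierstone and P. D. Milman. "Semianalytic and Subanalytic Sets." *Publ. Math. IHÉS* 67 (1988): 5–42.

[5] J. M. Borwein, G. Li, and L. Yao. "Analysis of the Convergence Rate for the Cyclic Projection Algorithm Applied to Basic Semialgebraic Convex Sets." *SIAM J. Optim.* 24 (2014): 498–527.

[6] J. M. Borwein and H. Wolkowicz. "Regularizing the Abstract Convex Program." *J. Math. Anal. Appl.* 83 (1981): 495–530.

[7] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro. "Asymptotic Behavior of the Central Path for a Special Class of Degenerate SDP Problems." *Math. Program.* 103 (2005): 487–514.

[8] "Error Bound for Convex Inequality Systems via Error-Bound Residual Functions." Preprint, arXiv:2612.36997, 2026.

[9] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* New York: Wiley, 1968.

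[10] J. C. Gilbert, C. C. Gonzaga, and E. Karas. "Examples of Ill-Behaved Central Paths in Convex Optimization." *Math. Program.* 103 (2005): 63–94.

[11] K. Jittorntrum and M. R. Osborne. "Trajectory Analysis and Extrapolation in Barrier Function Methods." *J. Austral. Math. Soc. Ser. B* 20 (1978): 352–369.

[12] G. P. McCormick. "The Continuous Projective SUMT Method for Convex Programming." Report GWU/IMSE/Serial T-507/86, The George Washington University, 1986.

[13] G. P. McCormick. "The Projective SUMT Method for Convex Programming." *Math. Oper. Res.* 14 (1989): 203–223.

[14] G. P. McCormick and C. Witzgall. "Limits of SUMT Trajectories in Convex Programming." NISTIR 6074, 1997.

[15] H. Schulz. "Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms." *Indiana Univ. Math. J.* 40 (1991): 1267–1275.

[16] J. Stoer and M. Wechs. "On the Analyticity Properties of Infeasible-Interior-Point Paths for Monotone Linear Complementarity Problems." *Numer. Math.* 81 (1999): 631–645.

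[17] T. Wang and J.-S. Pang. "Global Error Bounds for Convex Quadratic Inequality Systems." *Optimization* 31 (1994): 1–12.

[18] S. J. Wright and D. Orban. "Properties of the Log-Barrier Function on Degenerate Nonlinear Programs." *Math. Oper. Res.* 27 (2002): 585–613.
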